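\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage{hyperref}

\newcommand{\val}{\mathrm{value}}
\newcommand{\tval}{\widetilde{\mathrm{value}}}
\newcommand{\inh}{\hat{\Gamma}_{in}}
\newcommand{\outh}{\hat{\Gamma}_{out}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\chG}{\hat{\mathcal{G}}}
\newcommand{\greedy}{\textsc{FullGreedy}}

\newtheorem{thm}{Theorem}
\newtheorem{remark}[thm]{Remark}
\newtheorem{definition}[thm]{Definition}

\begin{document}

\title{On a Counting Argument for Greedy Hierarchical Aggregation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We revisit the greedy algorithm for the \emph{Hierarchical Aggregation} (HAG) problem. This problem asks which $k$ partial aggregations, of $d$ inputs each, a Graph Neural Network (GNN) should compute once and share.

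Porter and Wootters gave a $\frac1d(1-1/e)$ approximation guarantee for the single-layer problem, with a shifted objective function, by way of hypergraph matchings. We obtain the better ratio $\frac1{d+1}$ in a few lines, by counting the edges that the algorithm deletes. The same count addresses their conjecture about the unshifted objective: if the algorithm stops once it can save nothing more, then its worst-case ratio is exactly $\frac1{2d}$.
\end{abstract}

\section{Introduction}

In this note, we give a short analysis of a greedy algorithm for \emph{Hierarchical Aggregation} (HAG), a technique of Jia et al.~\cite{HAG} for avoiding repeated work in \emph{Graph Neural Networks} (GNNs).

When several nodes of a GNN aggregate the same $d$ inputs, an intermediate node can do that work once for all of them. The algorithm \greedy\ adds $k$ such nodes one at a time, always choosing one that serves as many receivers as possible. The work~\cite{HAG} claimed a $1-1/e$ approximation ratio. Porter and Wootters~\cite{PW} refuted this claim, and their main theorem gives the ratio $\frac1d(1-1/e)$ for the single-layer problem, with respect to a shift $\tval$ of the objective function $\val$.

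This note makes two contributions.
\begin{enumerate}
\item We give a simpler proof of the main theorem of~\cite{PW}. The proof yields the ratio $\frac1{d+1}$, which is larger for every $d\ge2$ (Theorem~\ref{thm:main}).
\item The work~\cite{PW} conjectured a similar guarantee for $\val$ itself. As a by-product, we prove one with ratio $\frac1{2d}$ under a necessary stopping rule (Theorem~\ref{thm:value}), and we show by example that this ratio is tight.
\end{enumerate}

The proof in~\cite{PW} encodes solutions as hypergraph matchings, compares an ordered objective function with an unordered one, establishes a substitute for submodularity, and solves a recurrence by induction. Our approach needs none of these steps. We compare the $j$th optimal node directly with the $j$th greedy node, and charge the difference to edges that the algorithm has deleted.

This style of charging is classical. It underlies the $1/p$ and $1/(p+1)$ guarantees for greedy algorithms under $p$ matroid constraints, due to Korte and Hausmann~\cite{KH} and to Fisher, Nemhauser and Wolsey~\cite{FNW}. The closest recent work that we know of concerns byte-pair encoding, which merges adjacent symbols of a string. Kozma and Voderholzer~\cite{KV} proved a ratio of $1/3$ for it by a similar charging argument, and Baliga, Xie and Byju~\cite{BXB} improved this to $\frac12(1-e^{-2})$. Our proofs do not rely on any of these results.

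Section~\ref{sec:prelim} defines the problem and Section~\ref{sec:alg} recalls the algorithm. Section~\ref{sec:approx} states and proves the guarantees; the whole proof of the main theorem is in Section~\ref{sec:proof}.

\section{Preliminaries and Problem Definition}\label{sec:prelim}

We use the setup of~\cite{PW}, specialized to a single layer. Let $G=(V,E)$ be a directed graph, and let $d\le |V|$ and $k$ be positive integers.

\begin{definition}[Computation graphs]\label{def:hag}
The \textbf{GNN computation graph} of $G$ is the bipartite graph $\cG=(L,R,\cE)$ on two copies $L,R$ of $V$, with $\cE=\{(u_L,v_R):(u,v)\in E\}$.

A \textbf{single-layer $d$-HAG computation graph} $\chG$ for $G$ has vertices $L\cup M\cup R$, and edges from $L$ to $M$, from $M$ to $R$, and from $L$ to $R$. Each \emph{intermediate node} $m\in M$ has in-degree $d$. For $\ell\in L$ and $r\in R$, there is exactly one directed path from $\ell$ to $r$ if $(\ell,r)\in\cE$, and there is none otherwise. We write $\inh(m)$ and $\outh(m)$ for the in- and out-neighborhoods of $m$.
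\end{definition}

Aggregating $q$ inputs costs $q-1$ operations. Thus an intermediate node spends $d-1$ operations, and it saves $d-1$ at each of its out-neighbors.

\begin{definition}[Value]\label{def:value}
The \textbf{value} and the \textbf{shifted value} of $\chG$ are
\begin{align*}
\val(\chG)&=(d-1)\sum_{m\in M}\bigl(|\outh(m)|-1\bigr),\\
\tval(\chG)&=\val(\chG)+(d-1)|M|=(d-1)\sum_{m\in M}|\outh(m)|.
\end{align*}
\end{definition}

The \emph{single-layer $d$-HAG problem} is to maximize $\val(\chG)$ subject to $|M|\le k$.

\section{The Greedy Algorithm}\label{sec:alg}

Algorithm~\ref{alg:greedy} is the single-layer version of \greedy\ \cite[Algorithm 3 and Remark 8]{PW}. Ties are broken arbitrarily.

\begin{algorithm}[ht]
\caption{Single-layer \greedy~\cite{HAG,PW}}\label{alg:greedy}
\begin{algorithmic}[1]
\Require GNN computation graph $\cG=(L,R,\cE)$; node budget $k$; in-degree $d$.
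\State $\chG\gets\cG$
\For{$i=1,\ldots,k$}
\State Choose $C_i\subseteq L$ of size $d$ with the most common out-neighbors in $R$, in the current graph $\chG$.
\State Let $R_i\subseteq R$ be the set of these common out-neighbors.
\State Add to $\chG$ an intermediate node with in-neighborhood $C_i$ and out-neighborhood $R_i$.
\State Delete the edges $C_i\times R_i$ from $\chG$.
\EndFor
\State \Return $\chG_{greedy}\gets\chG$
\end{algorithmic}
\end{algorithm}

We write $D_i\subseteq\cE$ for the set of edges deleted in the first $i$ steps, so that $|D_i|=d\,(|R_1|+\cdots+|R_i|)$.

\section{Approximation Guarantees for Single-Layer HAGs}\label{sec:approx}

\subsection{Approximation ratios for \greedy}

Our main result is the following.

\begin{thm}\label{thm:main}
Let $\chG^*$ be any single-layer $d$-HAG computation graph for $G$ with at most $k$ intermediate nodes. Then
\[
\tval(\chG_{greedy})\ \ge\ \frac1{d+1}\,\tval(\chG^*)\ \ge\ \frac1d\left(1-\frac1e\right)\tval(\chG^*).
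\]
\end{thm}

This contains \cite[Theorem 13]{PW}, in which $\chG^*$ is an optimal solution of the single-layer problem (see \cite[Definition 17]{PW}).

The idea, carried out in Section~\ref{sec:proof}, is that \greedy\ could have chosen the inputs of the $j$th node of $\chG^*$ at step $j$. So it serves at least as many receivers at that step as this node does, apart from receivers that have already lost an edge they need. Each deleted edge accounts for at most one such loss.

For $\val$ itself, the algorithm must be allowed to stop early. Indeed, on a graph with no edges, Algorithm~\ref{alg:greedy} has value $-k(d-1)$, while the optimum is $0$. Let $\chG_{stop}$ be the graph obtained by halting, without adding a node, at the first step with $|R_i|\le1$, if there is one. (The original algorithm of~\cite{HAG} also adds a node only when $|R_i|>1$.)

\begin{thm}\label{thm:value}
Let $d\ge2$, and let $\chG^*$ be as in Theorem~\ref{thm:main}. Then $\val(\chG_{stop})\ge\frac1{2d}\val(\chG^*)$.
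\end{thm}

\subsection{Proof of Theorem~\ref{thm:main}}\label{sec:proof}

\begin{proof}
Let $m_1,\ldots,m_{k'}$ be the intermediate nodes of $\chG^*$, where $k'\le k$. Put $C_j^*=\inh(m_j)$, $R_j^*=\outh(m_j)$ and $B_j=C_j^*\times R_j^*$. Every pair in $B_j$ is joined by a path through $m_j$, so by Definition~\ref{def:hag} the sets $B_j$ are pairwise disjoint subsets of $\cE$.

When step $i$ begins, each $r\in R_j^*$ either still has all $d$ of its edges from $C_j^*$, or is the head of an edge in $B_j\cap D_{i-1}$. At most $|R_i|$ vertices are of the first kind, because $C_j^*$ is a candidate for $C_i$. Hence, for all $i\le k$ and $j\le k'$,
\begin{equation}\label{eq:key}
|R_j^*|\ \le\ |R_i|+|B_j\cap D_{i-1}|.
\end{equation}
Take $i=j$ and sum over $j$. The sets $B_j\cap D_{j-1}$ are disjoint subsets of $D_k$, so
\[
\sum_{j=1}^{k'}|R_j^*|\ \le\ \sum_{i=1}^k|R_i|+|D_k|\ =\ (d+1)\sum_{i=1}^k|R_i|.
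\]
Multiplying by $d-1$ gives $\tval(\chG^*)\le(d+1)\,\tval(\chG_{greedy})$, which is the first inequality of the theorem. The second holds because $\frac d{d+1}\ge\frac23>1-\frac1e$ when $d\ge2$, and $\tval$ vanishes when $d=1$.
\end{proof}

The main theorem is now proved. The rest of this section draws further consequences from~\eqref{eq:key}.

\begin{remark}\label{rem:sharper}
At the price of a recurrence, the ratio in Theorem~\ref{thm:main} improves to $\frac1d(1-e^{-d})$. Let $N=\sum_j|R_j^*|$. Summing~\eqref{eq:key} over $j$ with $i$ fixed gives $N\le k|R_i|+|D_{i-1}|$. This is the analog of the ``shadow inequality'' of~\cite{BXB}, and we finish as they do. Since $|D_i|=|D_{i-1}|+d|R_i|$, we have
\[
N-|D_i|\le\left(1-\frac dk\right)\bigl(N-|D_{i-1}|\bigr).
\]
If $k\ge d$, then iterating gives $N-|D_k|\le e^{-d}N$. If $k<d$, then already $|D_1|\ge N$. In both cases, $d\sum_i|R_i|=|D_k|\ge(1-e^{-d})N$.
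\end{remark}

\subsection{Proof of Theorem~\ref{thm:value}}

\begin{proof}
We keep the notation above for the full $k$-step run. Edges from $L$ to $R$ are never added, so $|R_1|\ge\cdots\ge|R_k|$. Let $t$ be the number of steps with $|R_i|\ge2$, so that $\chG_{stop}$ is the graph after $t$ steps. Put
\[
a=\sum_{i=1}^t(|R_i|-1),\qquad a^*=\sum_{j=1}^{k'}(|R_j^*|-1).
\]
By Definition~\ref{def:value}, we must show that $a^*\le2da$.

First suppose that $t<k$. Then $|R_{t+1}|\le1$, so~\eqref{eq:key} with $i=t+1$ gives $|R_j^*|-1\le|B_j\cap D_t|$. We sum over $j$ and use $|R_i|\le2(|R_i|-1)$ for $i\le t$ to get $a^*\le|D_t|\le2da$.

Now suppose that $t=k$, and let $s$ be the number of steps with $|R_i|\ge3$. We apply~\eqref{eq:key} with $i=\min\{j,s+1\}$. Then $D_{i-1}\subseteq D_s$. Also $|R_i|=|R_j|$, since either $i=j$ or both sizes equal $2$. Therefore $|R_j^*|-1\le(|R_j|-1)+|B_j\cap D_s|$. We sum over $j$ and use $|R_i|\le\frac32(|R_i|-1)$ for $i\le s$ to get
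\[
a^*\ \le\ a+|D_s|\ \le\ \left(1+\frac{3d}2\right)a\ \le\ 2da,
\]
where the last inequality uses $d\ge2$.
\end{proof}

\subsection{The ratio in Theorem~\ref{thm:value} is tight}

Let $d\ge2$ and $k=2d$. Start with a set $C$ of $d$ left vertices and two right vertices $r_1,r_2$. For each of the $2d$ pairs $p=(\ell,r)\in C\times\{r_1,r_2\}$, create a set $X_p$ of $d-1$ new left vertices and a new right vertex $y_p$, and put
\[
B_p=(X_p\cup\{\ell\})\times\{r,y_p\}.
\]
Let $G$ be the directed graph with edge set $\bigcup_pB_p$. Up to isolated vertices, it is its own GNN computation graph. The sets $B_p$ are disjoint, so using one intermediate node for each gives a solution of value $2d(d-1)$.

The common out-neighbors of $C$ are $r_1$ and $r_2$. Any other set of $d$ left vertices meets some $X_p$, whose vertices have out-degree $2$. So \greedy\ may choose $C_1=C$, which deletes every pair $p$. After that, a $d$-set with two common out-neighbors in $R$ would have to meet $X_p$ for some $p=(\ell,r)$, and those out-neighbors would be $r$ and $y_p$. But the only common in-neighbors that $r$ and $y_p$ still have are the $d-1$ vertices of $X_p$. The algorithm therefore stops with value $d-1$, which is at most $\frac1{2d}$ of the optimum.

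\bigskip

In summary, the single inequality~\eqref{eq:key} gives the guarantee of~\cite{PW} with a better constant, and it also gives the exact worst-case ratio for the original objective function. All of these results concern the single-layer problem. A natural next question is whether the multi-layer version of \greedy\ has an equally short analysis.

\end{document}
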